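# Anchored Dueling Sampling for Agnostic Contextual Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dueling bandits, a learner sees a context, proposes two of $K$ actions, and learns only which one is preferred. Against a policy class $\Pi$, Dudík et al. (2015) obtained regret $O(\sqrt{KT\log|\Pi|})$ by enumerating $\Pi$, but only a $T^{2/3}$ rate with a classification oracle. Attaining the first rate with such an oracle, without a realizability assumption, has remained open. We present Anchored Dueling Sampling (ADS), in which a freshly sampled policy duels an action drawn from a temporarily frozen distribution. We prove that ADS has expected regret $O(\sqrt{KT\log|\Pi|})$ with at most one oracle call per round. It needs no model of the preferences and no sampler for the contexts. The main tool is an information-theoretic argument showing that the duels reveal very little about the stored contexts used to randomize the policies. We also prove a matching lower bound, and show that ADS finds an approximate von Neumann winner with a factor of $K$ fewer duels than the oracle-based methods of Dudík et al.

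## 1 INTRODUCTION

Search engines, recommenders and dialogue systems often learn from comparisons, since a user can pick the better of two responses more reliably than score either one. The right response depends on the query and the user. Moreover, the preferences of a population can be cyclic even when each individual's are transitive, so there may be no utility function to estimate.

This work studies the contextual dueling bandit problem of Dudík et al. (2015), which captures this setting. Contexts and preferences are drawn i.i.d. from an unknown distribution, and the learner tries to choose actions that no policy in a large class $\Pi$ can beat. Dudík et al. gave a low-regret algorithm whose running time is linear in $|\Pi|$. They also gave efficient algorithms, based on a classification oracle, whose guarantees translate to regret of order $(KT)^{2/3}(\log|\Pi|)^{1/3}$. Saha and Krishnamurthy (2022) reached a $\sqrt T$ rate efficiently when the preferences follow a known model class with an online regression oracle. They posed the original *agnostic* case as an open problem, with evidence that standard contextual bandit techniques do not suffice.

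This paper settles that problem for expected regret. Our analysis uses a duel between two independent samples, as in Dueling Posterior Sampling (DPS), which Novoseller et al. (2020) introduced for preference-based reinforcement learning. DPS obtains each of two competing policies by optimizing an independent random draw of the objective. Its analysis freezes the distribution of one competitor, bounds the one-sided regret of the other by accounting for information, and then lets the frozen distribution move.

Anchored Dueling Sampling (ADS) resembles this proof device in structure. Throughout an epoch, one competitor is drawn from a fixed distribution, the *anchor*. The other is the oracle's answer on the data so far together with random pseudo-observations. Since the anchor is fixed, the pseudo-observations can use the same action distribution and importance weights as the real ones.

Two difficulties remain. First, the pseudo-observations must reuse a stored pool of contexts, and the real outcomes come to depend on that pool because the learner is its own opponent. We show that the information released about the pool is controlled by the instability of the sampled policy, and conversely. The two inequalities close without logarithmic loss. Second, the anchor must be nearly unbeatable while still exploring every policy that comes close to beating it. We maintain this property by adding a coverage bonus to the game.

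The result is expected regret $O(\sqrt{KT\log|\Pi|})$ at every horizon, which we show is optimal up to an absolute constant.

## 2 RELATED WORK

**Preference-based learning.** Sparring two learners against each other was proposed by Ailon et al. (2014), and Dudík et al. (2015) apply it to Exp4.P. Self-Sparring (Sui et al., 2017) and DPS draw both competitors from one posterior. Our anchor also resembles the Doubler algorithm of Ailon et al., which, for utility-based preferences, draws one competitor from the previous epoch's plays. Saha and Krishnamurthy (2022) and Saha and Schapire (2025) reduce contextual dueling to regression on a preference model. We use no such model.

**Oracle-efficient learning.** With absolute i.i.d. rewards, Dudík et al. (2011) and Agarwal et al. (2014) obtain square-root regret by bounding each policy's estimation variance in terms of its suboptimality. Our anchor satisfies a game-theoretic version of their condition. It is maintained with a count-based bonus, as in policy-cover methods (Agarwal et al., 2020).

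Sparring calls for learners that tolerate i.i.d. contexts with adversarial losses. Given a sampler for the context distribution, Syrgkanis et al. (2016) obtained a $T^{2/3}$ rate for that problem. Banihashem and Hajiaghayi (2026) recently improved it to $O(\sqrt{KT\log(2|\Pi|)}\,\log(2KT))$, also with a sampler. Sparring their algorithm is the strongest benchmark we know of. For i.i.d. duels, our theorem removes both the sampler and the extra logarithm. Without a sampler, Buzaglo and Hazan (2026) obtain square-root regret under full information, but a $T^{2/3}$ rate under bandit feedback.

**Perturbation and reuse of data.** Our sampling step is a form of follow-the-perturbed-leader (Kalai and Vempala, 2005), related to random playout (Rakhlin et al., 2012) and to bootstrapped Thompson sampling with artificial data (Osband and Van Roy, 2015). Wu et al. (2024) build playouts by subsampling past contexts. For VC classes under full information, they obtain $\tilde O(\sqrt T)$ regret against oblivious labels and $\tilde O(T^{3/4})$ against adaptive ones. Our labels depend on the pool, but only through the learner's own play. We track that dependence by a leave-one-out divergence, an idea from adaptive data analysis (Feldman and Steinke, 2018; Blanc, 2023). To our knowledge, bounding this divergence by the learner's instability is new.

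## 3 PROBLEM STATEMENT

**Preliminaries.** There are $K\ge2$ actions and a finite class $\Pi$ of policies $\pi:\mathcal X\to[K]$, with $|\Pi|\ge2$. In round $t$, nature draws a context $x_t$ and a skew-symmetric matrix $P_t\in[-1,1]^{K\times K}$. The learner sees $x_t$, selects $(a_t,b_t)$, and observes $o_t\in\{-1,1\}$ with conditional mean $P_t(a_t,b_t)$. We make the two assumptions of Dudík et al. (2015).

**Assumption 1.** *The pairs $(x_t,P_t)$ are i.i.d. from an unknown distribution.*

**Assumption 2.** *Given a list of contexts $x^i$ and cost vectors $c^i\in\mathbb R^K$, an oracle returns a policy in $\Pi$ minimizing $\sum_i c^i(\pi(x^i))$. Its output is a fixed function of the list, with ties resolved arbitrarily.*

**Learning problem.** The regret is
$$\mathrm{Reg}(T)=\max_{\pi\in\Pi}\ \frac12\sum_{t=1}^T\big[P_t(\pi(x_t),a_t)+P_t(\pi(x_t),b_t)\big].$$
We bound $\mathbb E[\mathrm{Reg}(T)]$, so the maximum is inside the expectation.

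**Additional notation.** Logarithms are natural, and $L=\lceil\log|\Pi|\rceil$. Write $\bar P_x=\mathbb E[P_t\mid x_t=x]$, and let $\mathbb E_x$ average over a fresh context. A *rule* $\nu$ assigns a distribution $\nu(\cdot|x)$ on $[K]$ to each context. Policies and mixtures of policies are rules. Define
$$M(\pi,\nu)=\mathbb E_x\sum_b\nu(b|x)\bar P_x(\pi(x),b),\qquad V_\nu(\pi)=\mathbb E_x\frac1{\nu(\pi(x)|x)}.$$
We also use $V_q$ for positive functions $q$ that are not normalized. A distribution $W$ over $\Pi$ is an *$\varepsilon$-approximate von Neumann winner* if $\max_\pi M(\pi,W)\le\varepsilon$.

## 4 ALGORITHM

ADS runs in epochs $m=1,2,\dots$ with parameters
$$R=K4^{m-1},\quad B=L4^{m-1},\quad n=RB,\quad N=16n,\quad \mu=1/R,\quad\lambda=2^{-16}\mu .$$
We attach the subscript $m$ when needed. Note that $nK\mu=KB=RL$.

Each epoch has an anchor rule $\nu$ with $\nu(a|x)\ge\mu$ everywhere. The importance-weighted cost of a loss suffered by action $a$ in context $x$ is
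$$f_{x,a}(\pi)=\frac{\mathbb 1[\pi(x)=a]}{\nu(a|x)}.$$

**Algorithm 1: Anchored Dueling Sampling (ADS)**

Let $\nu$ be uniform. For each epoch:

1. *Collection.* For $2N$ rounds, draw both actions from $\nu$ and ignore the outcomes. Store the contexts as $X_1,\dots,X_N$ (the *pool*) and $X'_1,\dots,X'_N$.
2. Set $S_0(\pi)=\lambda\sum_{j=1}^N1/\nu(\pi(X'_j)|X'_j)$.
3. Split $\{1,\dots,n\}$ into $R$ consecutive blocks of length $B$. Independently *mark* one uniformly random round in each block.
4. *Dueling.* For $t=1,\dots,n$:
   - Set $\pi_t\leftarrow$ DRAW$(S_{t-1})$.
   - Observe $x_t$, play $a_t\sim\nu(\cdot|x_t)$ and $b_t=\pi_t(x_t)$, and observe $o_t$.
   - Set $S_t\leftarrow$ RECORD$(S_{t-1},x_t,a_t,o_t)$.
5. Replace $\nu$ by the rule $\nu'$ in (3).

**Algorithm 2: DRAW: Sample a policy**

1. Independently for $j\le N$, draw a fair bit $\sigma_j\in\{0,1\}$ and an action $A_j\sim\nu(\cdot|X_j)$.
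2. Return the oracle's minimizer of $F_t=S_{t-1}+\sum_j\sigma_jf_{X_j,A_j}$. Of the pool terms, pass only those with $\sigma_j=1$, in uniformly random order.

**Algorithm 3: RECORD: Update the costs**

1. Draw $y_t\in\{0,1\}$ with mean $\frac12-\frac18[o_t+\beta_t(x_t,a_t)]$, where $\beta_t$ is defined in (2).
2. Return $S_{t-1}+y_tf_{x_t,a_t}$.

DRAW plays the part of the posterior sample in DPS, with the oracle in place of the planner. We do not claim that its output follows a Bayesian posterior.

### 4.1 THE COVERAGE BONUS AND THE ANCHOR UPDATE

Let $\pi^{(i)}$ be the policy drawn in the marked round of block $i$. For $0\le r\le R$, put
$$q_r(a|x)=\nu(a|x)+\mu\sum_{i\le r}\mathbb 1[\pi^{(i)}(x)=a].\tag{1}$$
For $t$ in block $r$, the bonus is
$$\beta_t(x,a)=\frac{\mu}{q_{r-1}(a|x)}-\frac{\mu}{96\,\nu(a|x)}.\tag{2}$$
The first term favors actions that are not yet covered. The second charges for the variance of the importance weights. Since $|\beta_t|\le1$, the mean of $y_t$ lies in $[\frac14,\frac34]$.

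At the end of the epoch, let $\bar p(a|x)=\frac1n\sum_t\mathbb 1[\pi_t(x)=a]$. Define, pointwise,
$$\tau=\mu+(q_R-\nu-2\bar p)_+,\qquad \nu'=\frac{\frac18\nu+\frac78\bar p+\tau}{1+|\tau|},\tag{3}$$
where $|\tau|(x)=\sum_a\tau(a|x)\le K\mu+R\mu\le2$. Because $\tau\ge\mu$ and $q_R\le\nu+2\bar p+\tau$,
$$\nu'\ge\mu/3,\qquad \nu'\ge q_R/24.\tag{4}$$
In particular, $\nu'$ meets the next epoch's floor of $\mu/4$.

During the first $T$ rounds, each oracle input has at most $T$ examples. Evaluating the anchor or the bonus at a context takes $O(T)$ evaluations of stored policies and $O(T+Km)$ arithmetic operations. The total work is therefore polynomial in $T$ and $K$.

## 5 THEORETICAL RESULTS

This section states the results and outlines the argument. Appendix A proves the upper bounds, and Appendix B the lower bound.

The analysis has three steps: 1) one new observation rarely changes the sampled policy's action at that observation's context (Appendix A.1); 2) hence the sampled policies have small one-sided regret while the anchor is fixed (Appendix A.2); and 3) hence the anchor improves from epoch to epoch (Appendix A.3). In the first two steps we fix an epoch, condition on everything before it, and write $V=V_\nu$.

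**Stability of the sampled policy.** For $F:\Pi\to\mathbb R$, define
$$d_F(a|x)=\nu(a|x)\big[\min(F+f_{x,a})-\min F\big],\qquad h_F(x)=1-\sum_ad_F(a|x).$$
If $\hat\pi$ minimizes $F$, then $0\le d_F(a|x)\le\mathbb 1[\hat\pi(x)=a]$. Thus $h_F(x)\in[0,1]$ and
$$d_F(a|x)=(1-h_F(x))\,\mathbb 1[\hat\pi(x)=a].\tag{5}$$
So $h_F(x)$ is the fraction of a new loss on $\hat\pi(x)$ that re-optimizing would avoid.

**Proposition 1.** *For every $k\le n$,*
$$\sum_{t\le k}\mathbb E\,h_{F_t}(x_t)\le36\lambda\sum_{t\le k}\mathbb E\,V(\pi_t)+\frac{5L}\lambda .$$

*Proof sketch.* A leave-one-out argument bounds the instability at pool contexts. A fresh context behaves like a pool context, up to the information that the history carries about one pool element. In an ordinary round, that information grows by the squared influence of the element on the outcome. The influence is a mixed second difference of $\min F_t$, and exchanging the order of the two differences bounds it by the instability again.

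**Bounding the one-sided regret under a fixed anchor.**

**Proposition 2.** *Let $C_0=2^{22}$. If $k\le n$ is a multiple of $B$, then*
$$\mathbb E\max_\pi\Big[\sum_{t\le k}M(\pi,\pi_t)+k\mu V_{q_R}(\pi)-\frac{n\mu}{64}V(\pi)\Big]\le C_0RL.$$

*Proof sketch.* We track the expected minimum of the perturbed costs. Up to the instability and the bonus, its increment is determined by a duel between $\pi_t$ and an independent second output of DRAW. That duel is fair, whatever the preferences are. The bonus collected by the sampled policies telescopes.

**Controlling the anchor as it changes.** Define
$$\mathcal E_m=\max_\pi\Big[M(\pi,\nu_m)+\frac{\mu_m}8V_{\nu_m}(\pi)\Big].$$
When $\mathcal E_m$ is small, no policy beats the anchor by much, and every poorly explored policy loses to it. This losing margin pays for the $V(\pi)$ term in Proposition 2.

**Proposition 3.** *With $C_1=8(C_0+4)$, we have $\mathbb E\,\mathcal E_m\le C_1K\mu_m$ for all $m$.*

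Summing over epochs gives the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, ADS makes at most one oracle call per round and satisfies, for every $T$,*
$$\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{KT\log|\Pi|}.$$

**Corollary 1.** *For $\varepsilon\in(0,1)$, after $O(K\log|\Pi|/\varepsilon^2)$ rounds, ADS yields an explicit distribution $W$ over $\Pi$ with $\mathbb E\max_\pi M(\pi,W)\le\varepsilon$.*

The oracle-based methods of Dudík et al. use order $K^2\log|\Pi|/\varepsilon^2$ duels for this task. Finally, Theorem 1 cannot be improved in general, even with unlimited computation.

**Theorem 2.** *Let $K\ge20$, $\Lambda\ge K^3$ and $T\ge K\log\Lambda$. There is a class with $|\Pi|\le\Lambda$ on which every algorithm has $\mathbb E[\mathrm{Reg}(T)]\ge\frac1{200}\sqrt{KT\log\Lambda}$ for some i.i.d. instance.*

**Discussion.** Estimating $M$ for all pairs of policies involves $K^2$ pairs of actions. ADS estimates only how each policy fares against the current sample, so importance weights are needed on just one side of the duel. This is the source of the $\sqrt K$ dependence. The guarantees hold in expectation, use an exact oracle, and have large constants that we have not optimized.

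## 6 CONCLUSION

This work shows that a classification oracle suffices for minimax-optimal expected regret in agnostic contextual dueling bandits. The algorithm freezes one competitor's distribution and samples the other, and the analysis limits the information that self-play releases about the stored contexts.

Several questions remain. One is a high-probability bound with the optimal dependence on the confidence level. Another is whether the same exact rate is possible without a sampler when preferences change adversarially, since a good anchor may then cease to be good.

# APPENDICES

## A DERIVATION OF THE REGRET RATE

Appendices A.1–A.3 carry out the three steps of Section 5, and A.4 combines them. Appendix A.5 proves the auxiliary facts. We use the triangular discrimination
$$\Delta(p,q)=\int\frac{(p-q)^2}{p+q}\in[0,2].$$

### A.1 STABILITY OF THE SAMPLED POLICY

**Notation.** Fix an epoch and condition on everything before it. Let $X=(X_1,\dots,X_N)$ and $X_{-1}=(X_2,\dots,X_N)$. The *history* $H_t$ consists of:

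- the contexts $X'_j$ and the positions of the marks;
- the triples $(x_s,a_s,y_s)$ for $s\le t$;
- the policies $\pi_s$ for **marked** rounds $s\le t$.

It omits the pool and the unmarked policies. Both $S_t$ and $\beta_{t+1}$ are functions of $H_t$, and $H_0$ is independent of $X$.

Within round $t$, write
$$F=F_t,\qquad Z_j=(\sigma_j,A_j),\qquad F^{-j}=F-\sigma_jf_{X_j,A_j},\qquad s_j=2\sigma_j-1.$$
Let $\mathbb E_Z$ average over the internal randomness of DRAW, with $(X,H_{t-1})$ and any evaluation point held fixed. Under $\mathbb E_Z$ the $Z_j$ are independent. Because DRAW shuffles the pool terms, the law of the process is invariant under permutations of the pool indices. We call this *symmetry*.

Set
$$v_t=\mathbb E\,V(\pi_t),\qquad\eta_t=\mathbb E\,h_F(x_t),\qquad\rho_t=\mathbb E\,h_{F^{-1}}(X_1).$$
The definition of $h$ gives
$$\mathbb E_{Z_j}[\min F-\min F^{-j}]=\mathbb E_{Z_j}[s_j\min F]=\tfrac12\big(1-h_{F^{-j}}(X_j)\big).\tag{6}$$

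The centered perturbation is $\omega(\pi)=\sum_j\sigma_j(1-f_{X_j,A_j}(\pi))$. It satisfies $\mathbb E_Z\,\omega(\pi)=0$. For fixed $\pi$, the variable $f=f_{X_j,A_j}(\pi)$ is nonnegative, with mean $1$ and second moment $V(\pi)$. Hence
$$\mathbb E\,e^{\lambda(1-f)}\le e^\lambda\big(1-\lambda+\lambda^2V(\pi)/2\big)\le e^{\lambda^2V(\pi)/2}.$$
The triples $(X_j,\sigma_j,A_j)$ are marginally i.i.d., so
$$\mathbb E\,e^{\lambda\omega(\pi)}\le e^{N\lambda^2V(\pi)/2}.\tag{7}$$

We first bound the instability at a pool context.

**Lemma 1.** $\rho_t\le\lambda v_t+2L/(\lambda N)$.

*Proof.* Since $\pi_t$ minimizes $F$,
$$\min F-\min F^{-j}\ge F(\pi_t)-F^{-j}(\pi_t)=\sigma_jf_{X_j,A_j}(\pi_t).$$
Take expectations, apply (6) and symmetry, and sum over $j$. This gives $N\rho_t/2\le\mathbb E\,\omega(\pi_t)$. By (7) and Fact 1, $\mathbb E\max_\pi[\omega(\pi)-N\lambda V(\pi)/2]\le L/\lambda$. Therefore $N\rho_t/2\le N\lambda v_t/2+L/\lambda$. ∎

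Next we measure the influence of the pool on a duel. Define
$$g_F(x,a)=\sum_b\bar P_x(a,b)\,d_F(b|x),\qquad G_i(x)=\sum_a\nu(a|x)\sum_{j\ne i}\big(\mathbb E_Z[s_j\,g_{F^{-i}}(x,a)]\big)^2 .$$
The $s_j$ are orthonormal and $|g_F|\le1$, so Bessel's inequality gives $0\le G_i\le1$. At pool contexts a much better bound holds.

**Lemma 2.** $\mathbb E\,G_1(X_1)\le\rho_t$.

*Proof.* Fix $(X,H_{t-1})$ and arbitrary actions $\alpha_1,\dots,\alpha_N$. Let
$$\chi_i=\sigma_i\bar P_{X_i}(\alpha_i,A_i)-(1-\sigma_i)\sum_b\nu(b|X_i)\bar P_{X_i}(\alpha_i,b).$$
Each $\chi_i$ depends only on $Z_i$, has mean zero, and satisfies $|\chi_i|\le1$. By the definition of $d$,
$$g_{F^{-i}}(X_i,\alpha_i)=2\,\mathbb E_{Z_i}[\chi_i\min F].$$
For $j\ne i$, it follows that
$$\mathbb E_Z[s_j\,g_{F^{-i}}(X_i,\alpha_i)]=2\,\mathbb E_Z[s_j\chi_i\min F]\overset{(a)}=-\mathbb E_Z[\chi_i\,h_{F^{-j}}(X_j)],$$
where (a) integrates over $Z_j$ first, using (6) and $\mathbb E_Z\chi_i=0$.

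For fixed $j$, apply Bessel's inequality to the orthogonal family $(\chi_i)_{i\ne j}$, whose norms are at most $1$:
$$\sum_{i\ne j}\big(\mathbb E_Z[s_j\,g_{F^{-i}}(X_i,\alpha_i)]\big)^2\le\mathbb E_Z\,h_{F^{-j}}(X_j)^2\le\mathbb E_Z\,h_{F^{-j}}(X_j).$$
Sum over $j$ and average over $\alpha_i\sim\nu(\cdot|X_i)$. This yields $\sum_iG_i(X_i)\le\sum_j\mathbb E_Z h_{F^{-j}}(X_j)$. Taking expectations and using symmetry finishes the proof. ∎

To pass from pool contexts to fresh ones, let $\mathbb P_t$ be the law of $(X,H_t)$. Let $\mathbb Q_t$ be its law in the modified run that sets $\sigma_1=0$ in every call to DRAW. Define $\iota_t=\Delta(\mathbb P_t,\mathbb Q_t)$, so that $\iota_0=0$, and put
$$u_t=9\rho_t+4\iota_{t-1},\qquad w_t=2u_t+4/N.$$

**Lemma 3.** *We have $\mathbb E\,G_1(x_t)\le u_t$ and $\eta_t\le w_t$.*

*Proof.* Let $\phi(x)\in[0,1]$ be any function of $(x,X_{-1},H_{t-1})$. In the modified run, $X_1$ and $x_t$ have the same law, and each is independent of $(X_{-1},H_{t-1})$. Applying Fact 2 twice,
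$$\mathbb E_{\mathbb P}\phi(x_t)\le3\,\mathbb E_{\mathbb Q}\phi(x_t)+\iota_{t-1}=3\,\mathbb E_{\mathbb Q}\phi(X_1)+\iota_{t-1}\le9\,\mathbb E_{\mathbb P}\phi(X_1)+4\iota_{t-1}.$$
Taking $\phi=G_1$ and using Lemma 2 proves the first claim. Taking $\phi=\mathbb E_Zh_{F^{-1}}$ gives $\mathbb E\,h_{F^{-1}}(x_t)\le u_t$.

Let $\theta=\frac1N\sum_j(1-\sigma_j)$. Since $F=F^{-j}$ when $\sigma_j=0$, symmetry gives
$$\mathbb E[\theta\,h_F(x_t)]=\tfrac12\mathbb E\,h_{F^{-1}}(x_t)\le u_t/2.$$
Also $h_F\le4\theta h_F+\mathbb 1[\theta<\frac14]$, and Chebyshev's inequality gives $\Pr(\theta<\frac14)\le4/N$. Hence $\eta_t\le2u_t+4/N$. ∎

The same quantities $w_t$ control the growth of $\iota_t$.

**Lemma 4.** *For $k\le n$, we have $\iota_k\le\frac1N\big(\sum_{t\le k}w_t+16RL\big)$.*

*Proof.* Given $(X,H_{t-1})$, the modified run's transition law is the real one conditioned on $\sigma_1=0$. Let $D_t$ be the discrimination between the two conditional laws of $(x_t,a_t,y_t)$. Let $D'_t$ be that between the two conditional laws of $\pi_t$.

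In a marked round, the triple has the same law in both runs once $\pi_t$ is given, so the whole transition has discrimination $D'_t$. Fact 3 therefore gives
$$\iota_k\le4\sum_{t\le k}\mathbb E\big[D_t+\mathbb 1[t\text{ marked}]\,D'_t\big].\tag{8}$$

*The term $D'_t$.* Condition on $(X,H_{t-1})$. The bits $\sigma_j$ are independent, so the mutual informations satisfy
$$\sum_jI(\pi_t;\sigma_j)\le I(\pi_t;\sigma_1,\dots,\sigma_N)\le L.$$
For any two laws, $\mathrm{KL}(q\|p)\ge\int(\sqrt p-\sqrt q)^2\ge\Delta(p,q)/2$. Thus
$$I(\pi_t;\sigma_1)\ge\tfrac12\mathrm{KL}\big(\mathrm{law}(\pi_t\mid\sigma_1=0)\,\|\,\mathrm{law}(\pi_t)\big)\ge D'_t/4.$$
There are $R$ marks. By symmetry, they contribute at most $16RL/N$ to the right side of (8).

*The term $D_t$.* Let $\gamma=\bar P_{x_t}(a_t,\pi_t(x_t))$. For a variable $\psi$, write $\hat\psi_j=\mathbb E_Z[s_j\psi]$ and $\hat\psi_{ij}=\mathbb E_Z[s_is_j\psi]$.

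The pair $(x_t,a_t)$ has the same law in both runs. Given this pair, the two means of $y_t$ lie in $[\frac14,\frac34]$ and differ by
$$\tfrac18\big|\mathbb E_Z\gamma-\mathbb E_Z[\gamma\mid\sigma_1=0]\big|=\tfrac18|\hat\gamma_1|.$$
For Bernoulli laws with means in this interval, $\Delta$ is at most $\frac83$ times the squared difference of the means. So $\mathbb E D_t\le\mathbb E\hat\gamma_1^2/24$.

By (5), $\gamma=g+\psi$ with $g=g_F(x_t,a_t)$ and $|\psi|\le h_F(x_t)\le1$. Bessel's inequality, symmetry and Lemma 3 give
$$\mathbb E\hat\psi_1^2\le\eta_t/N\le w_t/N.$$

For $j\ne1$,
$$\mathbb E_Z[s_j\,g_{F^{-1}}(x_t,a_t)]=\mathbb E_Z[(1-s_1)s_j\,g]=\hat g_j-\hat g_{1j}.$$
Moreover $\sum_{i<j}\hat g_{ij}^2\le1$, so symmetry gives $\mathbb E\sum_{j\ne1}\hat g_{1j}^2\le2/N$. Therefore
$$(N-1)\,\mathbb E\hat g_1^2=\mathbb E\sum_{j\ne1}\hat g_j^2\le2\,\mathbb E\,G_1(x_t)+4/N\le w_t,$$
and $\mathbb E\hat g_1^2\le2w_t/N$.

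Combining the two parts, $\mathbb E\hat\gamma_1^2\le2\,\mathbb E\hat g_1^2+2\,\mathbb E\hat\psi_1^2\le6w_t/N$. Thus $4\,\mathbb E D_t\le w_t/N$, and (8) gives the claim. ∎

*Proof of Proposition 1.* Let $Y=\sum_{t\le k}w_t$. Lemma 4 gives $\iota_{t-1}\le(Y+16RL)/N$ for all $t\le k$. Since $k\le N/16$,
$$Y=18\sum_{t\le k}\rho_t+8\sum_{t\le k}\iota_{t-1}+\frac{4k}N\le18\sum_{t\le k}\rho_t+\frac{Y+16RL}2+\frac14 .$$
Solving for $Y$ and applying Lemma 1,
$$Y\le36\lambda\sum_{t\le k}v_t+\frac{9L}{2\lambda}+17RL.$$
Finally, $17R\le1/(2\lambda)$, and $\sum_{t\le k}\eta_t\le Y$ by Lemma 3. ∎

### A.2 BOUNDING THE ONE-SIDED REGRET WHEN THE ANCHOR IS FIXED

Write $\beta_t(\pi)=\mathbb E_x\beta_t(x,\pi(x))$. We first bound the bonus that the sampled policies collect.

**Lemma 5.** *If $k=rB\le n$, then $\sum_{t\le k}\mathbb E\,\beta_t(\pi_t)\le12RL-\frac\mu{192}\sum_{t\le k}v_t$.*

*Proof.* The mark in block $i$ affects only later blocks. Its position is therefore independent of $q_{i-1}$ and the policies in block $i$, taken jointly. Hence
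$$\sum_{t\in\text{block }i}\mathbb E\,V_{q_{i-1}}(\pi_t)=B\,\mathbb E\,V_{q_{i-1}}(\pi^{(i)}),\qquad\sum_{t\in\text{block }i}v_t=B\,\mathbb E\,V(\pi^{(i)}).$$
For every context $x$,
$$\sum_{i\le r}\frac{\mu}{q_{i-1}(\pi^{(i)}(x)|x)}\overset{(a)}\le2\sum_a\log\frac{q_r(a|x)}{\nu(a|x)}\overset{(b)}\le12K+\frac\mu{192}\sum_{i\le r}\frac1{\nu(\pi^{(i)}(x)|x)}.$$
Here (a) uses $z\le2\log(1+z)$ on $[0,1]$ and telescopes. Step (b) uses (1), the bound $\log(1+z)\le\log384+z/384$, and $\log 384<6$.

Take expectations and multiply by $B$. The first term of (2) contributes at most $12KB+\frac\mu{192}\sum_{t\le k}v_t$. The second contributes $-\frac\mu{96}\sum_{t\le k}v_t$. Since $KB=RL$, the claim follows. ∎

*Proof of Proposition 2.* Given the pool, define the potential
$$\Phi(S)=\mathbb E_Z\min_\pi[S(\pi)-\omega(\pi)].$$

*Increments.* Let $(F',\pi'_t)$ be a second copy of $(F_t,\pi_t)$, drawn independently given $(X,H_{t-1})$ and used only in the analysis. Let $\mathbb E'$ average over this copy. The functions $S_{t-1}-\omega$ and $F_t$ differ by a constant, and $y_t\in\{0,1\}$. So
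$$\Phi(S_t)-\Phi(S_{t-1})=\frac{y_t\,\mathbb E'd_{F'}(a_t|x_t)}{\nu(a_t|x_t)}.$$
Given the past, $\pi_t$, and $(x_t,a_t)=(x,a)$, the mean of $y_t$ is
$$\bar y_t(x,a)=\tfrac12-\tfrac18\big[\bar P_x(a,\pi_t(x))+\beta_t(x,a)\big]\in[0,1].$$
Averaging over $a_t$ and using (5),
$$\begin{aligned}\mathbb E[\Phi(S_t)-\Phi(S_{t-1})]&=\mathbb E\big[(1-h_{F'}(x_t))\,\bar y_t(x_t,\pi'_t(x_t))\big]\\&\ge\tfrac12-\tfrac18\mathbb E\,M(\pi'_t,\pi_t)-\tfrac18\mathbb E\,\beta_t(\pi'_t)-\eta_t\\&=\tfrac12-\tfrac18\mathbb E\,\beta_t(\pi_t)-\eta_t.\end{aligned}\tag{9}$$
The last step holds because $\pi_t$ and $\pi'_t$ are i.i.d. given $(X,H_{t-1})$, and $M$ is skew-symmetric.

*Endpoints.* Since $\mathbb E_Z\omega(\pi)=0$, we have $\Phi(S_k)\le\min S_k$.

The inequality $e^{-z}\le1-z/2$ on $[0,1]$ gives $\mathbb E\,e^{-\lambda S_0(\pi)}\le e^{-N\lambda^2V(\pi)/2}$. As $S_0$ is independent of $\omega$, (7) yields $\mathbb E\,e^{\lambda(\omega(\pi)-S_0(\pi))}\le1$. Fact 1 then gives $\mathbb E\,\Phi(S_0)\ge-L/\lambda$.

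*The comparator.* Given everything up to and including $\pi_t$, the variable $y_tf_{x_t,a_t}(\pi)$ lies in $[0,1/\mu]$, has second moment at most $V(\pi)$, and has mean
$$\bar y_t(\pi)=\tfrac12-\tfrac18[M(\pi,\pi_t)+\beta_t(\pi)].$$
For $z\in[0,1]$, apply $e^z\le1+z+z^2$ to these terms and $e^z\le1+2z$ to the terms of $S_0$. Since $2N+k\le33n$,
$$\mathbb E\exp\Big(\lambda\Big[S_k(\pi)-\sum_{t\le k}\bar y_t(\pi)-33n\lambda V(\pi)\Big]\Big)\le1.$$
By Fact 1,
$$\mathbb E\min S_k\le\mathbb E\min_\pi\Big[\sum_{t\le k}\bar y_t(\pi)+33n\lambda V(\pi)\Big]+\frac L\lambda .$$

*Combining.* Sum (9) over $t\le k$, insert the endpoint and comparator bounds, and multiply by $8$:
$$\mathbb E\max_\pi\Big[\sum_{t\le k}\big(M(\pi,\pi_t)+\beta_t(\pi)\big)-264n\lambda V(\pi)\Big]\le\sum_{t\le k}\mathbb E\,\beta_t(\pi_t)+8\sum_{t\le k}\eta_t+\frac{16L}\lambda .$$
By Lemma 5 and Proposition 1, the right side is at most
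$$12RL+\frac{56L}\lambda+\Big(288\lambda-\frac\mu{192}\Big)\sum_{t\le k}v_t\le2^{22}RL,$$
because $288\cdot192<2^{16}$ and $1/\lambda=2^{16}R$.

On the left side, $q_r\le q_R$ gives $\sum_{t\le k}\beta_t(\pi)\ge k\mu V_{q_R}(\pi)-\frac{n\mu}{96}V(\pi)$. Since $\frac1{96}+264\cdot2^{-16}<\frac1{64}$, the proposition follows. ∎

### A.3 CONTROLLING THE ANCHOR AS IT CHANGES

The correction $\tau$ in (3) is small on average.

**Lemma 6.** *Let $\kappa=\mathbb E_x\|\nu'(\cdot|x)-\frac18\nu(\cdot|x)-\frac78\bar p(\cdot|x)\|_1$. Then $\mathbb E\,\kappa\le4K\mu$.*

*Proof.* By (3), $\kappa\le2\,\mathbb E_x|\tau|$. Fix $(x,a)$. Let $\xi_i=\mathbb 1[\pi^{(i)}(x)=a]$, and let $\bar\xi_i$ be the average of $\mathbb 1[\pi_t(x)=a]$ over block $i$.

Given the policies through block $i$ and the earlier marks, $\xi_i$ is Bernoulli with mean $\bar\xi_i$. So $e^{\xi_i}$ has conditional mean at most $e^{2\bar\xi_i}$. For $\Sigma=\sum_{i\le R}(\xi_i-2\bar\xi_i)$, it follows that $\mathbb E\,\Sigma_+\le\mathbb E\,e^{\Sigma}\le1$.

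Since $\tau(a|x)=\mu+\mu\Sigma_+$, we obtain $\mathbb E\,\tau(a|x)\le2\mu$. Summing over $a$ proves the lemma. ∎

*Proof of Proposition 3.* By (4),
$$\frac{\mu_{m+1}}8V_{\nu'}\le\frac{24\mu}{32}V_{q_R}\le\frac78\mu V_{q_R}.$$
The function $M$ is linear in its second argument and $|\bar P_x(a,b)|\le1$. Hence, for every $\pi$,
$$\begin{aligned}M(\pi,\nu')+\frac{\mu_{m+1}}8V_{\nu'}(\pi)\le{}&\frac18\Big[M(\pi,\nu)+\frac\mu8V(\pi)\Big]\\&+\frac78\Big[M(\pi,\bar p)+\mu V_{q_R}(\pi)-\frac\mu{64}V(\pi)\Big]+\kappa ,\end{aligned}$$
where the net coefficient of $V(\pi)$ on the right is positive.

Take maxima and expectations. Apply Lemma 6, and Proposition 2 with $k=n$, recalling that $RL/n=K\mu$:
$$\mathbb E\,\mathcal E_{m+1}\le\tfrac18\mathbb E\,\mathcal E_m+(C_0+4)K\mu_m .$$
If $\mathbb E\,\mathcal E_m\le C_1K\mu_m$, the right side is at most $\frac14C_1K\mu_m=C_1K\mu_{m+1}$. The induction starts because $\mathcal E_1\le\frac98$ and $K\mu_1=1$. ∎

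### A.4 OBTAINING THE REGRET RATE

*Proof of Theorem 1.* Fix $\pi$. Given everything before a round's context arrives, that round's term in the regret has mean $M(\pi,\nu)$ during collection. It has mean $\frac12[M(\pi,\nu)+M(\pi,\pi_t)]$ during dueling.

Each term lies in $[-1,1]$. By Hoeffding's lemma and Fact 1, replacing all terms by their conditional means costs at most $\sqrt{2TL}$ in the expected maximum. We bound the maximum of the summed means separately in each epoch. The last epoch may be cut off, at a deterministic time.

An epoch cut off during collection contributes at most $32nC_1K\mu=32C_1RL$ in expectation, by Proposition 3.

Otherwise, suppose the epoch contains $k'\le n$ dueling rounds, and let $k=B\lfloor k'/B\rfloor$. Use $M(\pi,\nu)\le\mathcal E_m-\frac\mu8V(\pi)$. The epoch's sum for $\pi$ is then at most
$$\Big(32n+\frac{k'}2\Big)\mathcal E_m+\frac12\Big[\sum_{t\le k}M(\pi,\pi_t)-8n\mu V(\pi)\Big]+\frac B2 .$$
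By Propositions 2 and 3, the expected maximum of this expression is at most $34C_1RL$.

Let round $T$ fall in epoch $m^*$. Summing the geometric series,
$$\mathbb E[\mathrm{Reg}(T)]\le46\,C_1KL\,4^{m^*-1}+\sqrt{2TL}.$$
If $m^*\ge2$, then $T\ge33n_{m^*-1}\ge KL\,16^{m^*-1}$, so $KL\,4^{m^*-1}\le\sqrt{KLT}$. If $m^*=1$, then $T\le33KL$, so $\mathrm{Reg}(T)\le T\le\sqrt{33KLT}$. Since $L\le3\log|\Pi|$, the theorem follows. ∎

*Proof of Corollary 1.* Let $W_1$ be the point mass on the first policy drawn. Let $W_{m+1}$ put weight $\frac18$ on $W_m$ and weight $\frac78$ on the uniform mixture of the policies drawn in epoch $m$.

Set $\delta_m=\mathbb E\,\mathbb E_x\|\nu_m(\cdot|x)-W_m(\cdot|x)\|_1$. Then $\delta_1\le2$, and Lemma 6 gives $\delta_{m+1}\le\delta_m/8+4K\mu_m$. By induction, $\delta_m\le32K\mu_m$. With Proposition 3,
$$\mathbb E\max_\pi M(\pi,W_m)\le(C_1+32)\,4^{-(m-1)}.$$
For $m\ge2$, the mixture $W_m$ is available after $33\sum_{i<m}n_i\le3KL\,16^{m-1}$ rounds. Choose the least $m$ for which the displayed bound is at most $\varepsilon$. ∎

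### A.5 FACTS ABOUT MAXIMA AND TRIANGULAR DISCRIMINATION

**Fact 1.** *If $\zeta>0$ and $\mathbb E\,e^{\zeta Y_\pi}\le1$ for each $\pi\in\Pi$, then $\mathbb E\max_\pi Y_\pi\le L/\zeta$.*

*Proof.* By Jensen's inequality, $e^{\zeta\mathbb E\max_\pi Y_\pi}\le\sum_\pi\mathbb E\,e^{\zeta Y_\pi}\le|\Pi|$. ∎

**Fact 2.** *If $0\le\phi\le1$, then $\mathbb E_p\phi\le3\,\mathbb E_q\phi+\Delta(p,q)$.*

*Proof.* By the Cauchy–Schwarz inequality and $\phi^2\le\phi$,
$$\mathbb E_p\phi-\mathbb E_q\phi\le\sqrt{\Delta(p,q)\,(\mathbb E_p\phi+\mathbb E_q\phi)}\le\tfrac12\big(\Delta(p,q)+\mathbb E_p\phi+\mathbb E_q\phi\big).$$
Rearranging gives the claim. ∎

The last fact is a variant of the approximate chain rule for Hellinger distance (Jayram, 2009; Foster et al., 2024).

**Fact 3.** *Let $\mathbb P,\mathbb Q$ be laws of a sequence $(Y_0,\dots,Y_k)$ that agree on $Y_0$. Let $p_t,q_t$ be their conditional laws of $Y_t$ given the past. Then*
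$$\Delta(\mathbb P,\mathbb Q)\le4\sum_{t=1}^k\mathbb E_{\mathbb P}\,\Delta(p_t,q_t).$$

*Proof.* Take densities with respect to $p_t+q_t$. Let $r_t=\prod_{s=1}^tq_s(Y_s)/p_s(Y_s)$, which is defined $\mathbb P$-almost surely, and let $\varphi(r)=r/(1+r)$. The identity $\frac{(p-q)^2}{p+q}=p+q-\frac{4pq}{p+q}$ gives
$$\Delta(\mathbb P,\mathbb Q)=4\,\mathbb E_{\mathbb P}[\varphi(1)-\varphi(r_k)].$$
Condition on the past at step $t$, and write $r=r_{t-1}$, $p=p_t$, $q=q_t$. If $r=0$, then $\varphi(r_t)=\varphi(r)$. Otherwise,
$$\varphi(r)-\mathbb E_p\,\varphi(rq/p)=\frac r{1+r}\int\frac{p(p-q)}{p+rq}\overset{(a)}=\frac{r^2}{(1+r)^2}\int\frac{(p-q)^2}{p+rq}\overset{(b)}\le\Delta(p,q).$$
Step (a) subtracts $\int\frac{p-q}{1+r}=0$ from the integral. Step (b) uses $p+rq\ge\min(1,r)(p+q)$ and $r^2/(1+r)^2\le\min(1,r)$. Summing over $t$ proves the claim. ∎

## B PROOF OF THE LOWER BOUND

The instance pairs up the actions, as in lower bounds for bandits with expert advice (Ito, 2024; Chase et al., 2025). We give a direct second-moment proof for duels. Notation in this appendix is local.

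*Proof of Theorem 2.* Let $G=\lfloor K/2\rfloor$ and $J=\lfloor\Lambda/G\rfloor$. Then $G\ge10$, $J\ge\Lambda^{2/3}$ and $J\ge G^2$.

Label $2G$ of the actions by $(g,s)\in[G]\times\{-1,1\}$. Contexts are uniform on $\{-1,1\}^J$. The policies are $\pi_{g,j}(x)=(g,x_j)$, so $|\Pi|=GJ\le\Lambda$. Set
$$\epsilon^2=\frac{G\log J}{100\,T}\le\frac1{100},\qquad k=\Big\lceil\frac{4T}G\Big\rceil\le\frac{5T}G\le\frac T2 .$$

Fix an algorithm, and let $\mathbb P_0$ be the law of the interaction when every $P_t$ is zero. Each round involves at most two of the pairs $g$. Some pair $g$ is therefore involved in at most $2T/G$ rounds in expectation. Let $E$ be the event that this pair is involved in fewer than $k$ rounds. By Markov's inequality, $\mathbb P_0(E)\ge\frac12$.

For $j\in[J]$, define instance $j$, with law $\mathbb P_j$, by $P_x(a,b)=u_x(a)-u_x(b)$. Here $u_x(g,s)=\epsilon sx_j$, and all other actions have utility zero. Against $\pi_{g,j}$, every round has nonnegative regret, and a round not involving $g$ has regret $\epsilon$. Hence
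$$\mathbb E_j[\mathrm{Reg}(T)]\ge\frac{\epsilon T}2\,\mathbb P_j(E).\tag{10}$$

In instance $j$, the mean of $o_t$ is $\epsilon c_tx_{t,j}$. The coefficient $c_t\in[-2,2]$ depends only on $(a_t,b_t)$ and vanishes unless $g$ is involved. Let $\tilde c_t=c_t$ in the first $k$ rounds involving $g$, and $\tilde c_t=0$ otherwise. Define
$$Z_{t,j}=\prod_{i\le t}(1+\epsilon\tilde c_io_ix_{i,j}),\qquad\bar Z_t=\frac1J\sum_jZ_{t,j}.$$
On $E$, the variable $Z_{T,j}$ equals the likelihood ratio $d\mathbb P_j/d\mathbb P_0$.

Under $\mathbb P_0$, each $o_t$ is a fresh fair sign. Thus $Z_{t,j}$ and $Z_{t,j}^2/\prod_{i\le t}(1+\epsilon^2\tilde c_i^2)$ are martingales of mean one. In particular,
$$\mathbb E_0Z_{t,j}^2\le e^{4k\epsilon^2}\le J^{1/5}.$$

The increment of $\bar Z$ at time $t$ has absolute value at most $\frac{2\epsilon}J\big|\sum_jZ_{t-1,j}x_{t,j}\big|$. The coordinates of $x_t$ are independent signs, independent of the past. By orthogonality of martingale increments,
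$$\mathrm{Var}_0(\bar Z_T)\le4\epsilon^2TJ^{-4/5}=\frac{G\log J}{25J^{4/5}}\le\frac{\log J}{25J^{3/10}}\le\frac{2}{15e}<\frac1{16}.$$
Consequently,
$$\frac1J\sum_j\mathbb P_j(E)=\mathbb E_0[\bar Z_T\mathbb 1_E]\ge\mathbb P_0(E)-\sqrt{\mathrm{Var}_0(\bar Z_T)}\ge\frac14 .$$
By (10), some instance has expected regret at least $\epsilon T/8=\sqrt{GT\log J}/80$. Since $G\ge K/3$ and $\log J\ge\frac23\log\Lambda$, this is at least $\frac1{200}\sqrt{KT\log\Lambda}$. ∎
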